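# Typicality Graphs: Uncomputability of Asymptotic Containment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q$ and $P$ be joint distributions on finite alphabets. We ask for the largest ratio $m/n$ at which the length-$m$ typicality graph of $Q$, less a vanishing fraction of its edges, is a subgraph of the length-$n$ typicality graph of $P$. We construct one source $Q_0$ for which no algorithm computes this ratio from a rational $P$ on arbitrary finite alphabets. For the same source, no algorithm computes the optimal rate of transmission, with vanishing block error, over an arbitrary two-user discrete memoryless multiple-access channel. The correlated-source problem of Cover, El Gamal and Salehi therefore has no computable general solution. The proof is a reduction from the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests.

## I. Introduction

Many coding theorems can be read as statements about one bipartite graph. Given a joint distribution, place the typical sequences of its two marginals on the two sides, and join the pairs that are jointly typical. Nazari, Krithivasan, Pradhan, Anastasopoulos and Venkataramanan [1] studied this *typicality graph* through its subgraphs. They constructed subgraphs with prescribed degrees and bounded the size of nearly complete ones. Yu, Anantharam and Chen [2] later found, for the graph of a joint type, the exponent of the largest number of edges spanned by vertex sets of given rates. These answers are single-letter formulas.

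In those results only the size and degrees of the subgraph are specified. In the application behind them [3], the subgraph itself is specified: two separate encoders must carry almost all of the typicality graph of a source into a graph of suitable channel inputs. This leads to three questions.

- Can one compute the ratio of block lengths at which one typicality graph contains almost all of another?
- Can one compute the rate at which correlated sources can be sent over a multiple-access channel (MAC)?
- Does either problem always become computable once the source is fixed?

We answer all three in the negative. The alphabets of the host distribution and of the channel are unbounded in our result. We make no claim about containment of every edge, or about particular small sources such as the doubly symmetric binary one.

The second question has a long history. Slepian and Wolf [4] settled it for sources made of independent common and private parts. Cover, El Gamal and Salehi [5] gave a single-letter sufficient condition and a multi-letter characterization, and Dueck [6] showed that the former is not necessary. Later work gave better sufficient conditions [7] and necessary conditions [8], [9]. By Proposition 2 below, no effectively generated family of converse bounds is tight for all channels.

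The closest impossibility results known to us require networks that grow with the instance [10], [11], or channels with memory [12]. Here there are two senders and one receiver, the channel is memoryless, and the source is fixed. In contrast, the approximate simulation of a *single* pair of random variables from a source is decidable [13], [14].

The proof has two mechanisms. First, optimal correlation forces each output symbol to read a bounded number of source letters. This step uses maximal correlation, as in [15], [8], and a version of the Friedgut–Kalai–Naor theorem [16]. Second, full output entropy forces different output symbols to read the same pairs of letters. For this we split the outputs of a controlled swap [17] between two symbols. The resulting coincidences express equations between permutations, by an encoding of products as triangles similar to that of [11].

Section II collects the facts that we use. Section III defines the two ratios and states the main result, which is proved in Section IV.

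## II. Preliminaries

Logarithms are binary and $[n]=\{1,\dots,n\}$. We write "whp" for "with probability tending to one". For a random variable $Z$ with alphabet $\mathcal Z$, put
$$D(Z)=\log|\mathcal Z|-H(Z).$$

**Definition 1** [18]. A sequence is $\lambda$-typical for a distribution if it contains no symbol of probability zero and every empirical frequency is within $\lambda$ of the corresponding probability.

All typicality constants satisfy $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. Our results hold for every such choice.

**Fact 1** (Shearer's inequality [19]). Suppose that each coordinate of a random vector $Z$ lies in at most $K$ of the sets $S_1,\dots,S_r$. Then $\sum_jD(Z_{S_j})\le K\,D(Z)$.

**Fact 2** (Efron–Stein decomposition [20]). Let $U$ be a vector-valued function of finitely many independent finite random variables. It has an orthogonal expansion $U=\sum_SU_S$, where $U_S$ depends only on the variables in $S$ and has mean zero in each of them.

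Let $Y$ reveal each variable independently with probability $1/2$. Then $\mathbb E[U|Y]$ is the sum of the $U_S$ with $S$ revealed. Hence every function $V$ of $Y$ satisfies
$$\mathbb E\|U-V\|^2=\mathbb E\|V-\mathbb E[U|Y]\|^2+\sum_S(1-2^{-|S|})\,\mathbb E\|U_S\|^2. \tag{1}$$
The right side is at least half the variance of $U$. Applying this to indicators gives the following statement, uniformly in the number of variables.

**Fact 3** (cf. [15]). Suppose that a function of the variables and a function of $Y$, with values in a fixed finite set, agree whp. Then both are whp equal to their most likely value.

**Definition 2.** A *test* $\mathcal T$ is a Boolean formula in atoms $xu=xv$, where $u,v$ are words in finitely many variables and their inverses. An assignment makes the variables permutations of a finite nonempty set, acting on the right. The *value* $\operatorname{val}(\mathcal T)$ is the supremum, over assignments, of the fraction of points $x$ satisfying the formula. The test is *perfect* if some assignment satisfies it at every point.

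**Fact 4** (Bowen, Chapman, Lubotzky and Vidick [21], [22]). An algorithm maps each Turing machine $M$ to a test $\mathcal T_M$ with the following properties. If $M$ halts, then $\mathcal T_M$ is perfect. Otherwise $\operatorname{val}(\mathcal T_M)<1$.

In [21] a test is a distribution on finitely many conditions on the stabilizer of $x$. The form above follows by taking the conjunction of the conditions that have positive probability.

## III. Containment of Typicality Graphs

**Definition 3** [1]. The typicality graph $G_n(P)$ has as left and right vertices the typical $n$-sequences of the two marginals of $P$. Its edges are the pairs of vertices that are typical for $P$.

**Definition 4.** An *embedding sequence* from $Q$ to $P$ is a sequence of lengths $(m,n)$, both tending to infinity, together with subgraphs of $G_m(Q)$ such that:

1. the subgraph contains a fraction $1-o(1)$ of the edges of $G_m(Q)$;
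2. it is isomorphic, with sides preserved, to a subgraph of $G_n(P)$.

The *containment ratio* $\kappa(Q,P)$ is the supremum of $\lim m/n$ over such sequences, and is zero if there are none.

**Definition 5.** Let $(X^m,Y^m)$ be i.i.d. with law $Q$, and let $W$ be a two-user discrete memoryless MAC. A code maps $X^m$ and $Y^m$ separately to input sequences of length $n$, and decodes $(X^m,Y^m)$ from the output. The *transmission ratio* $\tau(Q,W)$ is the supremum of $\lim m/n$ over sequences of codes with $n\to\infty$ and error probability tending to zero.

The main result is the following reduction.

**Proposition 1.** There is a finite source $Q_0$, uniform on its support, and an algorithm with the following property. Given a test $\mathcal T$, the algorithm outputs an integer $N$, a joint distribution $P$ and a MAC $W$, with finite alphabets and rational probabilities, such that:

1. if $\mathcal T$ is perfect, then $\kappa(Q_0,P)=\tau(Q_0,W)=N$;
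2. if $\operatorname{val}(\mathcal T)<1$, then $\kappa(Q_0,P)<N$ and $\tau(Q_0,W)<N$.

**Proposition 2.** The following hold for each of the functions $P\mapsto\kappa(Q_0,P)$ and $W\mapsto\tau(Q_0,W)$, on rational inputs with arbitrary finite alphabets.

1. It is undecidable whether the value equals a given integer.
2. No algorithm lists, for every input, rational upper bounds whose infimum is the value. In particular, no algorithm computes the value to a prescribed accuracy.

*Proof.* Apply Proposition 1 to $\mathcal T_M$. The value equals $N$ exactly when $M$ halts, which proves the first part. A list as in the second part would contain a number below $N$ exactly when $M$ does not halt. The non-halting machines would then be recursively enumerable, which is false. ∎

**Remark.** The first part does not need Fact 4. No algorithm separates the Wang tile sets that tile a torus from those that do not tile the plane [23]. Given a tile set, take variables $u,v$ and one variable per tile. Let the test require that $xuv=xvu$, that exactly one tile variable fixes $x$, and that the tiles at $xu$ and $xv$ match the tile at $x$.

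A torus tiling gives a perfect assignment on two copies of the torus: each tile variable exchanges the copies over the cells that carry other tiles. If the value is one, then for every $L$ some assignment satisfies the test at all the points $xu^iv^j$, $0\le i,j\le L$, for some $x$. This tiles arbitrarily large squares, and hence the plane. Proposition 1 now applies.

## IV. Typicality Graphs Contained in Typicality Graphs

We first turn a test into a problem about coinciding edges, and then build $Q_0$, $P$ and $W$ from that problem. The test is fixed whenever we take limits, so implied constants may depend on it.

### A. A fixed system of permutation equations

A *constant* is a permutation of $[N]$. It acts on $\Omega=[n]\times[N]$ through the second coordinate, whereas unknowns are arbitrary permutations of $\Omega$. A system of conditions is *solvable* if, for some $n$, it can be satisfied without violations. It is *nearly solvable* if it can be satisfied with $o(n)$ violations along a sequence $n\to\infty$.

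We write $u\approx v$ when two permutations differ at $o(n)$ points. This relation is preserved by products and inverses.

Take one unknown $g$ and seven constants $\pi,\pi',\nu,\rho,\mu,\mu',\gamma$, and put $g_i=\rho^ig\rho^{-i}$. Consider the following five clauses, imposed at every $x\in\Omega$:
$$
\begin{gathered}
x\pi g=xg\pi,\qquad x\pi'g=xg\pi',\qquad x\nu g=xg\nu,\\
(x\mu'=x)\ \vee\ (xg=x\gamma),\\
(x\mu=x)\ \vee\ \bigvee_{i=0}^{2}\big(xg_{3i}g_{3i+1}=xg_{3i+2}\big).
\end{gathered}\tag{2}
$$

**Lemma 1.** From a test $\mathcal T$ one can compute $N$ and the seven constants so that (2) is solvable if $\mathcal T$ is perfect, and is not nearly solvable if $\operatorname{val}(\mathcal T)<1$.

*Proof.* **Removing negations.** Work first on $[n]\times\{0,1\}$, and let $J$ flip the second coordinate. Move all negations in $\mathcal T$ onto atoms. Replace each negated atom $xu\ne xv$ by
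$$\bigvee_{i=1}^3\big[(xuh_i=xu)\wedge(xvh_i=xvJ)\big], \tag{3}$$
with three new variables $h_i$. Since $J$ has no fixed point, (3) implies $xu\ne xv$.

Conversely, let a perfect assignment on $[n]$ act trivially on $\{0,1\}$. The graph on $[n]$ with edges $\{xu,xv\}$, for $xu\neq xv$, has maximum degree at most two, so it has a proper three-coloring. Let $h_i$ be the identity over color $i$ and $J$ elsewhere. Then (3) holds wherever $xu\ne xv$. All the permutations used commute with $J$.

**Normal form.** The formula is now monotone, so it is a conjunction of clauses, each a disjunction of atoms. Split a clause $C\vee C'$, where each part has at least two atoms, into
$$C\vee(xh=x)\qquad\text{and}\qquad C'\vee(xh=xJ),$$
with a new variable $h$. These two clauses imply $C\vee C'$. A solution commuting with $J$ extends by taking $h=J$ on the $J$-invariant set where $C$ holds, and the identity elsewhere.

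After repeated splitting, every clause has at most three atoms. Introduce variables for inverses and for prefixes of words, each with a defining one-atom clause, and repeat atoms where necessary. We obtain $K$ clauses
$$\bigvee_{i=0}^2\big(x\,w_{9r+3i}\,w_{9r+3i+1}=x\,w_{9r+3i+2}\big),\qquad 0\le r<K, \tag{4}$$
where each symbol $w_j$ is a variable, $1$ or $J$. If $\mathcal T$ is perfect, (4) is solvable. If (4) is nearly solvable, then $\operatorname{val}(\mathcal T)=1$.

**Packing into one unknown.** Let $L=9K$, and identify $[N]$ with $\{0,1\}\times\mathbb Z_L^2$. Write points of $\Omega$ as $(\omega,j,z)$, with $\omega\in[n]\times\{0,1\}$. Define the constants as follows.

- $\pi$ adds $1$ to $z$, $\pi'$ adds $j$ to $z$, and $\rho$ adds $1$ to $j$.
- $\nu$ permutes the index $j$. Its cycles are the sets of indices at which the same symbol $w_j$ occurs.
- $\mu$ acts as $\pi$ where $9\mid j$, and as the identity elsewhere.
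- $\mu'$ acts as $\pi$ where $w_j$ is the symbol $1$ or $J$, and as the identity elsewhere.
- $\gamma$ applies $J$ to $\omega$ where $w_j$ is the symbol $J$, and is the identity elsewhere.

A solution of (4) gives the solution $(\omega,j,z)g=(\omega w_j,j,z)$ of (2).

Now suppose that (2) has $o(n)$ violations. The first two clauses hold throughout all but $o(n)$ of the fibers $\{(\omega,j)\}\times\mathbb Z_L$. On such a fiber, the first clause gives $(\omega,j,z)g=(\omega',j',z+z_0)$, and the second gives $j'=j$.

After changing $g$ at $o(n)$ points, we may therefore assume that it maps fibers onto fibers and preserves $j$. Let $\tilde w_j$ be the permutation of the $\omega$'s that it induces over $j$. The third clause gives $\tilde w_j\approx\tilde w_{j'}$ whenever $w_j$ and $w_{j'}$ are the same symbol. The fourth gives $\tilde w_j\approx w_j$ when $w_j$ is $1$ or $J$. The fifth then shows that (4) is nearly solvable. ∎

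### B. Coinciding edges

**Definition 6.** A *diagram* consists of a finite set of *tiles* and a finite set of *balance conditions*.

- A *side* is a tuple $(i,k,k',\theta)$, where $i$ is a tile, $1\le k<k'\le3$, and $\theta$ is $1$ or the name of a constant.
- A balance condition is a pair of equally long lists of sides, all with the same $(k,k')$. No tile may occur in both lists.

The unknowns are bijections $\alpha_{i,k}:\Omega\to\mathcal L_k$, where $\mathcal L_1,\mathcal L_2,\mathcal L_3$ are disjoint sets of size $nN$. A side produces the edges
$$\big(\alpha_{i,k}(x),\ \alpha_{i,k'}(x\theta)\big),\qquad x\in\Omega .$$
A balance condition requires its two lists to produce the same multiset of edges. Its number of violations is the $\ell_1$ distance between the two multisets.

**Lemma 2.** There is one diagram such that, for every $N$ and every choice of the seven constants:

1. if (2) is solvable, so is the diagram;
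2. if the diagram is nearly solvable, so is (2).

*Proof.* Write each atom of (2) in the form $xw=x$. Start with symbols for $1$, $g$ and the constants. Add new symbols for inverses and prefixes, defined by relations $uv=w$, until the word of each atom has its own new symbol.

Let $[w]$ denote the permutation matrix of $w$. A clause $\bigvee_{j\le r}(xw_j=x)$ holds everywhere exactly when $\sum_j[w_j]-[1]$ has nonnegative entries. A regular bipartite multigraph is a union of perfect matchings, so this is equivalent to
$$[w_1]+\dots+[w_r]=[1]+[z_1]+\dots+[z_{r-1}] \tag{5}$$
for some permutations $z_j$. We add these as new symbols. If (5) holds with entrywise $\ell_1$ error $o(n)$, then the clause fails at $o(n)$ points.

The tiles are the triples $(u,v,w)$ of the defining relations, together with $(u,1,u)$ and $(1,u,u)$ for every symbol $u$. Call $(i,k,k',1)$ the $kk'$-side of tile $i$. We impose three kinds of conditions.

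- Two distinct tiles with the same first entry have the same $12$-side. The same holds for second entries and $23$-sides, and for third entries and $13$-sides.
- For each constant $\theta$, the side $((1,1,1),1,2,\theta)$ equals the $12$-side of $(\theta,1,\theta)$.
- Each identity (5) holds, with a symbol $u$ represented by the $12$-side of $(u,1,u)$.

In each condition the two lists use disjoint sets of tiles.

Given a solution of (2), identify each $\mathcal L_k$ with $\Omega$ and give the tile $(u,v,w)$ the bijections $1,u,w$. Its three sides are then the graphs of $u,v,w$, and all the conditions hold.

Conversely, suppose that there are $o(n)$ violations. Identify each $\mathcal L_k$ with $\Omega$ through the tile $(1,1,1)$. In every tile, the $12$-side followed by the $23$-side is the $13$-side.

The first kind of condition assigns to each symbol $u$ three permutations $u_{12},u_{23},u_{13}$, up to $\approx$. For $u=1$ these are the identity. The tiles $(u,1,u)$ and $(1,u,u)$ give $u_{12}\approx u_{13}\approx u_{23}$. All defining relations therefore hold up to $\approx$. The second kind of condition gives the constants their prescribed values up to $\approx$, and the third gives (5) with error $o(n)$. ∎

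### C. The source and the host distribution

Fix the diagram of Lemma 2. In each balance condition, call the entries of the first list *switches* and those of the second list *collectors*. Both are called *links*.

Choose distinct odd primes: one prime $p_{i,k}$ for each tile $i$ and each $k\in[3]$, and one prime for each balance condition. Write $q_e$ for the prime of the condition containing the link $e$. We attach the following *fields* to tile $i$.

- For each $k$, there is a *tag* of type $k$, with values in $\mathbb Z_{p_{i,k}}$.
- For each link $e=(i,k,k',\theta)$, there are two fields $s_e\in\{0,1\}$ and $d^0_e\in\mathbb Z_{q_e}$ of type $k$, and one field $d^1_e\in\mathbb Z_{q_e}$ of type $k'$.

**Definition of $Q_0$.** A *letter* of type $k$ assigns values to the tags and switch fields of type $k$, over all tiles. Let $\Sigma_k$ be the set of such letters. The variable $X$ consists of three independent uniform letters, one of each type. The variable $Y$ is obtained by erasing each of the three independently with probability $1/2$.

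This source does not depend on the test. It is uniform on its support, and
$$H(X,Y)=\log|\mathcal X|+3 .$$

**Definition of $P$.** A *slot* is a triple $(i,k,j)$ with $j\in[N]$. A *view* at this slot assigns values to all the fields of type $k$ attached to tile $i$, including the collector fields. Place independent uniform views at the slots.

A link $e=(i,k,k',\theta)$ has one *instance* for each $j\in[N]$. End $0$ of this instance is the slot $(i,k,j)$, from which it takes $s$ and $d^0$. End $1$ is the slot $(i,k',j\theta)$, from which it takes $d^1$. Let $P$ be the law of $(A,B)$, where:

- $A$ lists the tag of every slot, the pair $(s,d^s)$ of every switch instance, and the value $d^{1-s}$ of every collector instance;
- $B$ lists the views, each erased independently with probability $1/2$.

A switch contributes a factor $2q_e^2$ to $|\mathcal X|$, and each condition has equally many switches and collectors. Hence
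$$|\mathcal A|=|\mathcal X|^N. \tag{6}$$

**Lemma 3.** Suppose that the diagram is solvable. Then for some $n_0$, with $m_0=Nn_0$, there are injective maps $\mathcal X^{m_0}\to\mathcal A^{n_0}$ and $\mathcal Y^{m_0}\to\mathcal B^{n_0}$ under which every output pair $(A_t,B_t)$ has law $P$.

*Proof.* Number the tiles by $\mathbb Z_I$ and take $I$ copies of a solution. Replace $\alpha_{i,k}$ by the map $(h,x)\mapsto(h+i,\alpha_{i,k}(x))$ on $\mathbb Z_I\times\Omega$. This is again a solution, on a set $[n_0]\times[N]$.

Identify $\mathcal L_k$ with the positions of the type-$k$ letters of $X^{m_0}$. At time $t$, let slot $(i,k,j)$ address the letter $\alpha_{i,k}(t,j)$. At any one time, different tiles address different copies, so all slots address distinct letters.

In each balance condition, match the collector instances bijectively, over all times, with switch instances joining the same two letters. Fill each view from the addressed letter. Tags and switch fields are copied directly. The fields of a collector instance are copied from those of its matched switch. The second encoder erases a view when its letter is erased.

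The fields copied into one view are distinct fields of the letter. Indeed, a matched switch belongs to another tile. Also, only one instance of a given switch meets a given letter, so two collector instances meeting that letter are matched to different switches. The views at one time are therefore independent, uniform and independently erased. This gives the law $P$.

The first output sequence contains every tag and every pair $(s,d^s)$, and the matched collector supplies $d^{1-s}$. It thus determines $X^{m_0}$. The second shows which letters are erased and contains every field of the others, so it determines $Y^{m_0}$. ∎

### D. Nearly optimal encoders

The *key* of a slot $\sigma$ consists of its tag and the bits $s$ of the switch instances whose end $0$ is $\sigma$. The keys of different slots are disjoint parts of $A$.

Represent the possible values of a key by the vertices of a regular simplex of unit vectors centered at zero. Let $U_\sigma(a)$ be the vertex of the key in $a$. Let $V_\sigma(b)$ be the vertex of the key in $b$, or zero if that view is erased. Define the rational-valued cost
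$$c(a,b)=\mathbf 1\{P(a,b)=0\}+\sum_\sigma\Big(\|U_\sigma(a)-V_\sigma(b)\|^2-\tfrac12\Big).$$
Its mean under $P$ is zero.

Now let $A\in\mathcal A$ and $B\in\mathcal B$ be arbitrary functions of $X^m$ and $Y^m$, respectively. Apply (1) to the $3m$ letters, using $\|U_\sigma\|=1$. This gives
$$\mathbb E\|U_\sigma-V_\sigma\|^2-\tfrac12\ \ge\ \varepsilon_\sigma-\tfrac12\|\mathbb EU_\sigma\|^2,$$
where
$$\varepsilon_\sigma=\mathbb E\|V_\sigma-\mathbb E[U_\sigma|Y^m]\|^2+\tfrac14\sum_{|S|\ge2}\mathbb E\|(U_\sigma)_S\|^2 .$$
The norm $\|\mathbb EU_\sigma\|$ is at most the $\ell_1$ distance of the law of the key from uniform. Pinsker's inequality and Fact 1 therefore give $\frac12\sum_\sigma\|\mathbb EU_\sigma\|^2\le(\ln2)D(A)$. Consequently,
$$\mathbb Ec(A,B)+(\ln 2)D(A)\ \ge\ \Pr\{P(A,B)=0\}+\sum_\sigma\varepsilon_\sigma\ \ge\ 0. \tag{7}$$

For functions $A^n$ of $X^m$ and $B^n$ of $Y^m$, define the *defect*
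$$\Delta=D(A^n)+\sum_{t=1}^n\mathbb Ec(A_t,B_t).$$
Since $\sum_tD(A_t)\le D(A^n)$, inequality (7) gives
$$\Delta\ge(1-\ln2)D(A^n)\ge0. \tag{8}$$

**Definition 7.** A map $\mathcal X^m\to\mathcal A$ is *standard* if each slot $(i,k,j)$ can be given the address of a letter of type $k$ so that:

1. each key is a function of the letter addressed by its slot;
2. each collector output is a function of the letters $\xi_0,\xi_1$ addressed by its ends;
3. each switch output has the form $(s,\varphi_s(\xi_s))$, where $\xi_0,\xi_1$ are the letters addressed by its ends.

**Lemma 4.** Consider a sequence of pairs $(A,B)$ as above, with arbitrary $m$, such that $D(A)+\mathbb Ec(A,B)\to0$. Then $A$ agrees whp with a standard map.

*Proof.* By (7), the quantities $D(A)$, $\Pr\{P(A,B)=0\}$, $\varepsilon_\sigma$ and $\|\mathbb EU_\sigma\|$ all tend to zero.

**Keys.** Fix a slot $\sigma=(i,k,j)$ and write $U=U_\sigma$. The weights $\mathbb E\|U_{\{\ell\}}\|^2$ of the letters $\ell$ have sum tending to one. We claim that the largest weight tends to one.

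Otherwise, along a subsequence, the letters split into two groups $X',X''$, each of total weight bounded away from zero. Then $U=F'(X')+F''(X'')+o(1)$ in $L^2$, where $F'$ and $F''$ are the sums of the corresponding singleton terms. Take independent copies $X'_0,X'_1,X''_0,X''_1$, and put $U_{ab}=U(X'_a,X''_b)$.

The vector $U_{00}+U_{11}-U_{01}-U_{10}$ tends to zero in $L^2$ and lies in a fixed finite set, so it vanishes whp. The vertices of a simplex are affinely independent. Hence whp $U_{00}=U_{10}$ or $U_{00}=U_{01}$, and so whp at least one of
$$\|F'(X'_0)-F'(X'_1)\|<\tfrac12,\qquad \|F''(X''_0)-F''(X''_1)\|<\tfrac12$$
holds. These two events are independent. Along a further subsequence one of them, say the first, therefore holds whp. Distinct vertices are more than one apart, so $U_{00}=U_{10}$ whp. This forces the weight of $X'$ to zero, a contradiction.

Thus $U$ is within $o(1)$ in $L^2$ of a function of one letter $\xi$, which we take as the address of $\sigma$. Rounding to the nearest vertex shows that the key equals some $\psi(\xi)$ whp.

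There are finitely many possible functions $\psi$, and the key is asymptotically uniform. So $\psi(\xi)$ is eventually exactly uniform. Then $p_{i,k}$ divides the alphabet size of $\xi$, and $\xi$ has type $k$.

Since $\varepsilon_\sigma\to0$, the vector $V_\sigma$ is within $o(1)$ in $L^2$ of the vertex of $\psi(\xi)$ multiplied by $\mathbf 1\{\xi\text{ is not erased}\}$. Comparing norms shows that, whp, the view at $\sigma$ is erased in $B$ exactly when its letter is erased in $Y^m$.

**Links.** The two ends of a link instance address letters of different types, hence distinct letters. Condition on their values $\xi_0,\xi_1$ and on which of them are erased. Each such event has probability bounded below and leaves the law of the other letters unchanged. The law of $A$ does not depend on the erasures.

For a collector, take both letters unerased. Since $P(A,B)>0$ whp, its output in $A$ agrees whp with the value $d^{1-s}$ computed from $B$. By Fact 3, applied to the other letters, that output is whp a constant determined by $(\xi_0,\xi_1)$.

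For a switch, the bit $s$ is part of a key, so it is whp a given function of $\xi_0$. Take the letter at end $s$ unerased and the other one erased. The data output in $A$ then agrees whp with the field $d^s$ in $B$. By Fact 3, it equals whp the most likely value of that field. Because the other letter is erased, this value depends only on $s$ and $\xi_s$. ∎

**Lemma 5.** Suppose that a sequence of encoders has $n\to\infty$, $m/n\to N$ and $\Delta=o(n)$. Then the diagram is nearly solvable.

*Proof.* The numbers $D(A_t)+\mathbb Ec(A_t,B_t)$ are nonnegative and sum to at most $\Delta$. By Lemma 4, there are standard maps $\tilde A_t$ with $\sum_t\Pr\{A_t\ne\tilde A_t\}=o(n)$. Fano's inequality and (8) give
$$D(\tilde A^n)=o(n). \tag{9}$$
Adding or changing $o(n)$ of the maps preserves (9). After adding $o(n)$ standard maps and $o(n)$ unused source symbols, we may assume that $m=Nn$.

Regard the tags, switch bits and data outputs as the coordinates of $\tilde A^n$. A set of boundedly many coordinates depends on boundedly many letters. Its law thus belongs to a fixed finite list, so its $D$ is either zero or bounded away from zero. Fact 1 and (9) give the following principle.

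> In a family of coordinate sets of bounded size, with each coordinate in boundedly many sets, all but $o(n)$ of the sets are exactly uniformly distributed.

**The addresses are nearly bijections.** Let $\alpha_{i,k}(t,j)$ be the address of slot $(i,k,j)$ at time $t$. For fixed $(i,k)$, choose a maximal family of disjoint pairs of points of $\Omega$ with equal addresses. The two tags of such a pair are functions of one letter. They cannot be jointly uniform, because $p_{i,k}^2$ does not divide $|\Sigma_k|$.

There are therefore $o(n)$ pairs, and the remaining points have distinct addresses. Change $o(n)$ addresses so that every $\alpha_{i,k}$ is a bijection. Equation (9) and the principle still hold. A letter of type $k$ now meets exactly one instance of every link that has an end of type $k$.

**The edges nearly balance.** Consider two letters $\ell,\ell'$, of types $k,k'$, joined by at least one collector instance. Associate with them the set of coordinates consisting of:

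- the tags of all slots addressing $\ell$ or $\ell'$;
- the bits and data outputs of all switch instances meeting $\ell$ or $\ell'$;
- the outputs of all collector instances joining $\ell$ to $\ell'$.

By the principle, this set is uniform for all but $o(n)$ such pairs. Fix a pair for which it is uniform.

Prescribe values for all these coordinates except the collector outputs. For each switch instance with only one end in $\{\ell,\ell'\}$, choose the bit that selects that end. Let $E$ be the event that the prescribed values occur. Call a bit *outer* if end $0$ of its instance addresses a letter other than $\ell,\ell'$.

With the prescribed bits, every switch data output in the set is read from $\ell$ or $\ell'$. Thus $E$ is the intersection of two independent events. The first says that the outer bits have their prescribed values. The second says that the values of $\ell,\ell'$ lie in a certain set $F\subseteq\Sigma_k\times\Sigma_{k'}$.

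Let $M$ be the product of the alphabet sizes of the prescribed coordinates other than the outer bits. By uniformity, the second event has probability $1/M$. Compare $M$ with $|\Sigma_k||\Sigma_{k'}|$. Tags, non-outer bits and the data of switches with one end in $\{\ell,\ell'\}$ contribute equally to both. A switch instance joining $\ell$ to $\ell'$ contributes two data fields to the letters, but only one data output to $M$. Hence
$$|F|=\frac{|\Sigma_k||\Sigma_{k'}|}{M}=\prod_{\text{switch instances joining }\ell,\ell'}q_e .$$

Given $E$, the two letters are uniform on $F$. The collector outputs are functions of them and are jointly uniform. It follows that
$$\prod_{\text{collector instances joining }\ell,\ell'}q_e\quad\text{divides}\quad\prod_{\text{switch instances joining }\ell,\ell'}q_e .$$
Different balance conditions have different primes. So, for every condition, the pair $\ell,\ell'$ carries no more collector instances than switch instances.

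The exceptional pairs carry $o(n)$ collector instances in total. Each condition has equally many instances of the two kinds, so it has $o(n)$ violations. ∎

Lemmas 1, 2 and 5 give the conclusion that we need:
$$\operatorname{val}(\mathcal T)<1\ \Longrightarrow\ \text{no encoders have } n\to\infty,\ \ m/n\to N,\ \ \Delta=o(n). \tag{10}$$

### E. The containment ratio

*Proof of Proposition 1 for $\kappa$.* The edges of $G_m(Q_0)$ are equally likely under $Q_0^m$, and their total probability tends to one. A set of edges therefore has fraction $1-o(1)$ exactly when it has probability $1-o(1)$.

Suppose that $\mathcal T$ is perfect. By Lemmas 1 and 2, the diagram is solvable. Apply the injections of Lemma 3 to $K$ successive blocks, so that $m=Km_0$ and $n=Kn_0$. The output blocks are independent, and every output pair has law $P$. By Chebyshev's inequality, the output is whp an edge of $G_n(P)$. The edges of $G_m(Q_0)$ for which this happens form an embedding sequence of ratio $N$.

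For the converse, consider any embedding sequence with $m/n\to r$. Extend its two vertex maps arbitrarily to all source sequences. The output is whp typical for $P$, so $\sum_t\mathbb Ec(A_t,B_t)=o(n)$. Also $A^n$ determines $X^m$ whp, so $H(A^n)\ge m\log|\mathcal X|-o(m)$. In particular $r$ is finite, and (6) gives
$$\Delta\le n(N-r)\log|\mathcal X|+o(n).$$
By (8), $r\le N$. If $\kappa(Q_0,P)=N$, a diagonal choice gives encoders with $m/n\to N$ and $\Delta=o(n)$. By (10), this is impossible when $\operatorname{val}(\mathcal T)<1$. ∎

### F. Correlated sources over a multiple-access channel

It remains to build the cost $c$ into a channel that has no input constraints. Choose a rational $\eta\in(0,\frac12]$ with $\eta\max|c|\le\frac12$, and put
$$w(a,b)=\tfrac12-\eta\,c(a,b)\in[0,1].$$
Let $R$ be a common denominator of these numbers.

**Definition of $W$.** The first sender inputs $a\in\mathcal A$. The second inputs $(b,v,v')\in\mathcal B\times\{0,1\}^{3N-1}\times\{0,1\}^2$. The channel draws $\Theta$ uniformly from $[R]$ and outputs
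$$Z=(a,v,\Theta,v'').$$
If $\Theta\le Rw(a,b)$, we call the channel use *open*, and $v''=v'$. Otherwise $v''$ consists of two fresh uniform bits.

*Proof of Proposition 1 for $\tau$.* Given the inputs, the output has entropy $\log R+1+2\eta c(a,b)$. For any code we also have
$$H(Z^n)\le H(A^n)+n(3N+1+\log R).$$
Using (6) and $2\eta\le1$, we obtain
$$
\begin{aligned}
I(X^m,Y^m;Z^n)&\le H(A^n)+3Nn-2\eta\sum_t\mathbb Ec(A_t,B_t)\\
&\le nN\,H(X,Y)-2\eta\Delta .
\end{aligned}
$$
For codes with vanishing error and $m/n\to r$, Fano's inequality now gives
$$2\eta\Delta\le n(N-r)H(X,Y)+o(n).$$
As before, (8) implies $\tau(Q_0,W)\le N$, and (10) makes this strict when $\operatorname{val}(\mathcal T)<1$.

Suppose finally that $\mathcal T$ is perfect, and fix $\epsilon>0$. We send $m=Km_0$ source symbols in $Kn_0+\lceil\epsilon K\rceil$ channel uses. In the first $Kn_0$ uses, choose $a$ and $b$ block by block with the maps of Lemma 3. In the remaining uses, fix them arbitrarily. Let the whole sequence of inputs $(v,v')$ be a uniformly random function of $y^m$, known to the decoder.

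The decoder recovers $x^m$ from the $a$'s, which leaves $2^{3m}$ candidates for $y^m$. For each candidate, it can determine which uses would have been open. It keeps the candidate if:

1. at least $Kn_0/2-\epsilon K/4$ of the first $Kn_0$ uses would have been open;
2. the candidate's $v$ agrees with the output in every use, and its $v'$ agrees in each of those open uses.

Since $\mathbb E_Pw=1/2$, the true sequence is kept whp. A false candidate satisfying the first requirement must match at least
$$(3N-1)(Kn_0+\epsilon K)+Kn_0-\epsilon K/2\ \ge\ 3m+\epsilon K/2$$
independent uniform bits. The probability that any false candidate is kept is therefore at most $2^{-\epsilon K/2}$.

Some deterministic choice of the function thus has error probability tending to zero, at ratio $m_0/(n_0+\epsilon)$. Letting $\epsilon\to0$ gives $\tau(Q_0,W)=N$.

The integer $N$, the distribution $P$ and the channel $W$ were all constructed effectively from $\mathcal T$. This completes the proof of Proposition 1. ∎
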